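# How Hard Is Reasoning about Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statements about the entropies of random variables with fixed finite ranges involve logarithms, and the known route to deciding them passes through Tarski's exponential function problem. We show that for a single linear inequality the logarithms can be removed. Validity of linear information inequalities over binary variables is decidable without any appeal to transcendence theory, and it is complete for the complement of the succinct existential theory of the reals. The upper bound persists under arbitrary linear assumptions on observational, interventional and counterfactual probabilities. In contrast, validity of *conditional* information inequalities over binary variables is Turing equivalent to the full theory of the real exponential field. These results answer, for entropy, a question raised by Mossé, Ibeling and Icard. In each case the causal and the purely probabilistic problems have the same complexity.

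## 1 Motivation and Preview

A *linear information inequality* is an assertion

$$\sum_{T\subseteq\{1,\dots,n\}} c_T\,H(X_T)\ \ge\ 0 \tag{1}$$

about the joint Shannon entropies of random variables $X_1,\dots,X_n$, with rational coefficients $c_T$. Such inequalities are basic tools in information theory and in causal inference. In statistical applications the ranges of the variables are usually known. One then wants to know whether (1) holds for all distributions on those ranges, or for all that fit some assumptions and data.

**Example 1.1 (Entropy of potential outcomes).** A trial with binary treatment $X$ and outcome $Y$ finds that $\mathbf P([X{=}0]Y{=}1)=1/2$ and $\mathbf P([X{=}1]Y{=}1)=3/4$. This leaves the joint distribution of the two potential outcomes undetermined, but it entails

$$\mathbf H\big([X{=}0]Y{=}1,\ [X{=}1]Y{=}1\big)\ \ge\ 3/2 .$$

So every causal model of the trial needs at least $3/2$ bits of exogenous randomness. Bounds of this kind underlie entropic causal inference (Kocaoglu et al., 2017). This one is easy to verify, because entropy is concave. Once entropies occur with both signs, concavity is lost.

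Mossé, Ibeling and Icard (2021) classified such reasoning problems in the absence of entropy. Satisfiability is $\mathsf{NP}$-complete for linear languages and $\exists\mathbb R$-complete for polynomial ones, whether or not the language is causal. They close by asking whether the weaker languages stay decidable, and perhaps of low complexity, when given the logarithms or exponentials that entropy requires. The obstacle they identify is Tarski's problem of deciding the theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Abo Khamis et al. (2020) meet the same obstacle for conditional information inequalities.

Numerical approximation does not get around it. A false inequality (1) can be refuted by searching for a counterexample. But the minimum of a true one is exactly zero, and no approximation to the minimum confirms that. Our main result is the following.

**Theorem 1 (Informal).** *For variables with given finite ranges, causal or not:*

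1. *Reasoning about one linear combination of entropies, under any linear assumptions on probabilities, is decidable. It is exactly as hard as solving succinctly described polynomial equations over the reals. This degree of difficulty is already reached by inequalities (1) over binary variables.*
2. *Reasoning about arbitrarily many linear combinations of entropies is exactly as hard as Tarski's problem. This degree of difficulty is already reached by conditional information inequalities over binary variables.*

Decidability rests on an observation about minimizers. In its simplest form it says that (1) holds on given ranges if and only if every distribution $p$ on those ranges has *some* outcome $x$ with

$$p(x)>0\qquad\text{and}\qquad \prod_T p(x_T)^{c_T}\le 1 .$$

This condition contains no logarithms.

The lower bounds face two difficulties. First, entropy cannot see the names of values, and (1) has no premises with which to constrain a distribution. We nevertheless make a single inequality enforce the correct evaluation of a Boolean circuit. Second, entropy terms give no direct access to the logarithm. We recover it as a limit, and show that one validity query can certify an exact identity in that limit.

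#### Relation to previous work

Macintyre and Wilkie (1996) proved that Schanuel's conjecture implies the decidability of $\mathbb R_{\exp}$, and hence of all the problems studied here. We know of no earlier unconditional decision procedure for (1) on fixed ranges, nor of an earlier classification of its complexity. A proof of Schanuel's conjecture has recently been proposed (see §9 of arXiv:2612.21913). We have not examined it and do not use it.

When ranges are unrestricted, conditional information inequalities are undecidable (Li, 2023; Kühne and Yashfe, 2022). Hannula (2024) studies (1) over other classes of set functions. The closest result for fixed ranges is due to Makowski (2024), who shows that conditional independence implication for binary variables is $\mathsf{coNEXP}$-hard. That problem is polynomial in the probabilities, so its decidability is not at issue. Its hardness also does not transfer directly to (1), because premises cannot in general be absorbed into an unconditional inequality (Kaced and Romashchenko, 2013).

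We borrow several ideas. The optimality condition in Lemma 4.3 generalizes the classical one for channel capacity (Gallager, 1968). Forcing uniformity by a pairwise independent triple goes back to Zhang and Yeung (1997), and expressing a probability as a conditional entropy appears in Li (2022). The coding of real unknowns by conditional probabilities is from van der Zander et al. (2023). Our test for products is in the spirit of the quadratic consistency test of Arora et al. (1998). Repeated squaring to produce very small numbers is standard in the theory of $\exists\mathbb R$.

#### Overview of the paper

Sections 2 and 3 introduce the languages, the complexity classes and the published results that we use. Section 4 proves Theorem 1. Section 5 describes what remains open.

## 2 Introducing Entropic Languages

### 2.1 Syntax

Variables have finite ranges, which are listed in the input. A *propositional event* is a Boolean combination of atoms $V=v$. A *causal event* is a Boolean combination of formulas $[\alpha]\beta$, where $\alpha$ is an intervention and $\beta$ is a propositional event. A *term* is a rational linear combination of

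$$1,\qquad \mathbf P(\epsilon),\qquad \mathbf H(\epsilon_1,\dots,\epsilon_k),$$

given as a list of summands with coefficients in binary. A *formula* is a Boolean combination of inequalities $\mathbf t\ge0$. We obtain $\mathcal L^{\mathrm{ent}}_{\mathrm{prob}}$ by using propositional events and $\mathcal L^{\mathrm{ent}}_{\mathrm{causal}}$ by using causal events. The first embeds in the second through the empty intervention.

**Definition 2.1.** The *entropy part* of a term is obtained by deleting its constant and its $\mathbf P$-terms. The *rank* of a formula $\varphi$ is the dimension of the span of the entropy parts of its terms, viewed as formal linear combinations. We call $\varphi$ *narrow* if every $\mathbf H$-term in it has at most $\log_2|\varphi|$ arguments.

Rank zero gives the linear languages of Fagin et al. (1990) and Mossé et al. (2021). Whether linear assumptions entail one entropy inequality is a question about a formula of rank at most one.

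### 2.2 Semantics

A model is a recursive structural causal model. Each setting of its exogenous variables gives every event a truth value. The term $\mathbf P(\epsilon)$ denotes the probability that $\epsilon$ is true. The term $\mathbf H(\epsilon_1,\dots,\epsilon_k)$ denotes the entropy, in bits, of the tuple of truth values. We call the $2^k$ possible tuples the *cells* of the term. The joint entropy of any set of variables is expressed by listing their atoms.

Fix a finite list of events. A *type* is an assignment of truth values to them. A set of types is *realizable* if there is one ordering of the variables such that each of the types is satisfied by a deterministic system of structural equations respecting that ordering.

**Fact 2.2** (Mossé et al., 2021, §4.1). *A distribution on types is induced by a model if and only if its support is realizable. Realizability of a given set of types is in $\mathsf{NP}$.*

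### 2.3 Information Inequalities

A *bit* is a random variable with values in $\{0,1\}$.

**Definition 2.3.** Let $g_1,\dots,g_m$ be a list of Boolean functions of $n$ bits, given by circuits. An *expression* is a sum $F=c_0+\sum_T c_TH(g_T)$ with rational coefficients, where $g_T=(g_t)_{t\in T}$. We write $\|F\|$ for the sum of the absolute values of its coefficients. A *circuit statement* has the form

$$F_1=0\ \wedge\dots\wedge\ F_r=0\ \rightarrow\ F_0\ge0 .$$

It is *valid* if it holds for every distribution on $\{0,1\}^n$. If the $g_t$ are the bits themselves and all constant terms are zero, it is a *conditional information inequality over bits*. If moreover $r=0$, it is a *linear information inequality over bits*.

Conditional entropy and mutual information are the usual abbreviations. We write $\log$ for $\log_2$, $h$ for the binary entropy function, and $D$ for relative entropy. The following estimates are standard.

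- **(E1)** On $[0,\frac12]$ the function $h$ is increasing and $h(t)\ge2t$. Also $h(a+b)\le h(a)+h(b)$ and $1-h(\frac{1+t}2)\le t^2$.
- **(E2)** For bits, with addition modulo 2, we have $H(f+g)\le H(f)+H(g)$ and $|H(f_1,\dots,f_k)-H(g_1,\dots,g_k)|\le\sum_iH(f_i+g_i)$.
- **(E3)** $\|q-q'\|_1\le2\sqrt{D(q\|q')}$, and $q(E)\le2q'(E)+2D(q\|q')$ for every event $E$.

The first part of (E3) follows from Pinsker's inequality. The second follows from the Hellinger bound $(\sqrt{q(E)}-\sqrt{q'(E)})^2\le D(q\|q')$.

## 3 Introducing the Complexity Classes

We first state the main result precisely, and then recall the classes that occur in it.

**Theorem 1.** *Let $*\in\{\mathrm{prob},\mathrm{causal}\}$.*

1. *Validity of linear information inequalities over bits is $\mathsf{co\text{-}succ}\exists\mathbb R$-complete. Satisfiability of formulas of $\mathcal L^{\mathrm{ent}}_*$ of rank at most one is $\mathsf{succ}\exists\mathbb R$-complete. For narrow formulas of rank at most one it is $\exists\mathbb R$-complete.*
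2. *Validity of conditional information inequalities over bits and satisfiability for $\mathcal L^{\mathrm{ent}}_*$ are both Turing equivalent to the first-order theory of $\mathbb R_{\exp}$.*

### 3.1 The Classes $\exists\mathbb R$ and $\mathsf{succ}\exists\mathbb R$

ETR is the set of true existential sentences about the ordered field of reals. The class $\exists\mathbb R$ consists of the problems reducible to it in polynomial time. It lies between $\mathsf{NP}$ and $\mathsf{PSPACE}$, and it is closed under nondeterministic polynomial-time reductions (ten Cate et al., 2013).

The class $\mathsf{succ}\exists\mathbb R$ is defined in the same way from sentences described by circuits. It lies between $\mathsf{NEXP}$ and $\mathsf{EXPSPACE}$ (van der Zander et al., 2023). It equals nondeterministic exponential time on a real RAM (Bläser et al., 2024), so it contains every problem with a nondeterministic exponential-time reduction to ETR.

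**Fact 3.1.** *Deciding whether a system of equations of the forms $x_i=\frac18$, $x_i+x_j=x_k$ and $x_ix_j=x_k$ has a solution in $[-\frac18,\frac18]^n$ is $\exists\mathbb R$-complete* (Abrahamsen et al., 2018). *It is $\mathsf{succ}\exists\mathbb R$-complete when circuits map the number of each equation to the indices of its unknowns* (van der Zander et al., 2023, Lemma 6.4).

**Fact 3.2** (a special case of Jeronimo et al., 2013, Theorem 1). *There is an absolute constant $c$ with the following property. If a polynomial in $n$ variables of degree at most 4, with integer coefficients bounded by $L$, is positive on $[0,1]^n$, then its minimum there is at least $(2L)^{-2^{cn}}$.*

### 3.2 The Real Exponential Field

Write $e^x=(e^{x_1},\dots,e^{x_n})$. By introducing new variables, every existential sentence about $\mathbb R_{\exp}$ can be effectively put in the form $\exists x\ g(x,e^x)=0$, with $g\in\mathbb Z[x,y]$. We use two unconditional results.

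**Fact 3.3** (Macintyre and Wilkie, 1996). *The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences.*

**Fact 3.4** (Wilkie, 1996, Theorem 5.1). *If $g(x,e^x)$ has a zero in $\mathbb R^n$, then one of its zeros is a nonsingular solution of a system $f_1(x,e^x)=\dots=f_n(x,e^x)=0$ with $f_i\in\mathbb Z[x,y]$.*

## 4 Our Results

We begin with the upper bound. We then reduce circuit statements to information inequalities, and use that reduction for both lower bounds.

### 4.1 Removing the Logarithms

**Proposition 4.1 (Upper bound).** *Satisfiability of formulas of $\mathcal L^{\mathrm{ent}}_{\mathrm{causal}}$ of rank at most one reduces to ETR in nondeterministic exponential time. For narrow formulas the reduction takes nondeterministic polynomial time.*

In a term $p\log p$ the unknown appears both as a weight and inside the logarithm. We show that at a minimizer the weights can be replaced by rational constants without changing the total. What remains is the logarithm of a monomial.

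**Definition 4.2.** Let $\mathcal P$ be a rational polytope. An *entropic function* on $\mathcal P$ is a function

$$F(p)=\ell_0(p)-\sum_{i\ge1}c_i\,\ell_i(p)\log\ell_i(p),$$

where the $c_i$ are rational, the $\ell_i$ are rational affine functions, $\ell_i\ge0$ on $\mathcal P$ for $i\ge1$, and $\sum_{i\ge1} c_i\ell_i$ is constant on $\mathcal P$. Put

$$F(v\,\|\,p)=\ell_0(v)-\sum_{i\ge1:\ \ell_i(v)>0}c_i\,\ell_i(v)\log\ell_i(p).$$

**Lemma 4.3 (Equalization).** *Let $p=\sum_j\lambda_jv_j$ be a convex combination of points of $\mathcal P$ with all $\lambda_j>0$. Then each $F(v_j\|p)$ is defined, and $F(p)=\sum_j\lambda_jF(v_j\|p)$. If $p$ minimizes $F$ on $\mathcal P$, then $F(v_j\|p)=F(p)$ for every $j$.*

*Proof.* If $i\ge1$ and $\ell_i(p)=0$, then $\ell_i(v_j)=0$ for all $j$. So $F(v_j\|p)$ is defined, and the first identity holds because the $\ell_i$ are affine.

Since $\lambda_j>0$, the point $p+s(v_j-p)$ lies in $\mathcal P$ for all small $s$ of either sign. Each $\ell_i$ with $i\ge1$ is either positive at $p$ or zero on this whole line. Hence $F$ is differentiable along the line at $s=0$, with derivative

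$$F(v_j\|p)-F(p)-(\log e)\sum_{i\ge1}c_i\big(\ell_i(v_j)-\ell_i(p)\big).$$

The last sum is zero by Definition 4.2, and at a minimizer the derivative is zero. ∎

*Proof of Proposition 4.1.* The truth of $\varphi$ depends only on the probabilities of the events in its $\mathbf P$-terms and of the cells of its $\mathbf H$-terms. Let $N$ be the number of these probabilities. It is at most exponential in $|\varphi|$, and polynomial if $\varphi$ is narrow. The reduction will run in time polynomial in $N+|\varphi|$.

By Fact 2.2 and Carathéodory's theorem, a satisfiable $\varphi$ has a model supported on a realizable set of at most $N+1$ types. Guess such a set and verify its realizability. Let $q$ range over the distributions on it.

Every entropy part in $\varphi$ is a rational multiple of one combination $\mathbf e$. Replace $\mathbf e$ by a new unknown $y\in[-B,B]$, where $B$ is an integer bound on $|\mathbf e|$. Guess truth values for the inequalities of $\varphi$ that make $\varphi$ true. These define a convex set $C$ of points $p=(q,y)$ by strict and weak rational linear inequalities. Check by linear programming that $C$ is nonempty. Its closure $\mathcal P$ is then the polytope obtained by weakening the strict inequalities.

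The function $F(q,y)=\mathbf e(q)-y$ is entropic on $\mathcal P$, because the cell probabilities of each $\mathbf H$-term sum to one. The formula $\varphi$ is satisfiable exactly when, for some guesses, $F$ has a zero in $C$. Since $C$ is convex and $F$ is continuous, this happens exactly when each of $F$ and $-F$ takes a nonpositive value on $C$. We express this condition for $F$; the case of $-F$ is the same.

Guess at most $\dim\mathcal P+1$ vertices $v_j$ of $\mathcal P$. They have polynomial bit length. Consider the assertion that some convex combination $p$ of the $v_j$, with positive weights, satisfies

$$\bigwedge_jF(v_j\|p)<0\qquad\text{or}\qquad p\in C\ \wedge\ \bigwedge_jF(v_j\|p)\le0 . \tag{2}$$

Suppose (2) holds. By Lemma 4.3, either $F(p)<0$, in which case $F$ is negative somewhere on the dense subset $C$, or else $p\in C$ and $F(p)\le0$.

Conversely, suppose $F\le0$ at a point of $C$. If $\min_{\mathcal P}F<0$, let $p$ be any minimizer. Otherwise the given point is itself a minimizer, and we take it as $p$. Write $p$ as a positive convex combination of at most $\dim\mathcal P+1$ vertices. Lemma 4.3 gives (2).

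Finally, clear denominators and exponentiate. The comparison of $F(v_j\|p)$ with $0$ becomes a comparison of $2^{a_0}\prod_i\ell_i(p)^{a_i}$ with $1$, where the $a_i$ are integers of polynomial bit length and the bases are positive. Repeated squaring turns this into an existential formula of polynomial size. ∎

The same argument determines the arithmetic nature of optimal values.

**Corollary 4.4.** *If $F$ is entropic on a nonempty rational polytope, then $2^{\min F}$ and $2^{\max F}$ are algebraic.*

*Proof.* Consider the numbers $z$ for which some positive convex combination $p$ of some vertices $v_j$ has $2^{F(v_j\|p)}=z$ for all $j$. They form a set definable without parameters in the real field. By Lemma 4.3 its least element is $2^{\min F}$, which is therefore algebraic. For the maximum, use $-F$. ∎

For instance, the sharp bounds on a mutual information between potential outcomes, given rational data, are logarithms of algebraic numbers.

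### 4.2 Reduction

**Proposition 4.5 (Reduction).** *There is a polynomial-time map from circuit statements to conditional information inequalities over bits that preserves and reflects validity. It sends statements without premises to linear information inequalities.*

The reduction has four steps. They replace circuits by quadratic polynomials over $\mathbb F_2$, quadratic polynomials by affine ones, affine polynomials by single bits, and the constant 1 by an entropy.

Each step adds auxiliary bits, together with a nonnegative *penalty* that vanishes when those bits behave as intended. To avoid introducing premises, we must show that any deviation changes the entropies by at most a *multiple* of the penalty. A bound by the square root of the penalty would not suffice. The two lemmas below supply the linear bounds.

Throughout this subsection, bits are added and multiplied in $\mathbb F_2$. Put $\theta=10^{-3}$. By (E3):

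> **(U)** If $k\le3$ bits have joint entropy at least $k-\theta$, then each of their joint values has probability at least $\frac23\,2^{-k}$.

Define the nonnegative expressions

$$\begin{aligned}
\operatorname{dep}(W;U,V)&=H(W|U,V)+2-H(U,V),\\
\operatorname{xor}(U,V,W)&=\operatorname{dep}(W;U,V)+\operatorname{dep}(V;U,W)+\operatorname{dep}(U;V,W),\\
\tau(U,V,W)&=I(U;V)+I(U;W)+I(V;W)+H(U|V,W)+H(V|U,W)+H(W|U,V).
\end{aligned}$$

**Lemma 4.6 (Rounding).** *Suppose $d=\operatorname{dep}(W;U,V)\le\theta$. Then there is a Boolean function $f$ such that the bit $W+f(U,V)$ has entropy at most $6d$ and equals 1 with probability at most $d/2$. If $\operatorname{xor}(U,V,W)\le\theta$, then $f$ is $U+V$ up to a constant.*

*Proof.* Let $f(u,v)$ be a most likely value of $W$ given $(U,V)=(u,v)$. Let $\beta_{uv}\le\frac12$ be the conditional probability of error, and let $p_{uv}\ge\frac16$ be the probability of $(u,v)$. Then $\sum p_{uv}h(\beta_{uv})\le d$. By (E1) the probability of error is at most $d/2$, and

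$$h\Big(\sum p_{uv}\beta_{uv}\Big)\le\sum h(p_{uv}\beta_{uv})\le\sum h(\beta_{uv})\le6d .$$

Now suppose $\operatorname{xor}(U,V,W)\le\theta$. If $f(u,0)=f(u,1)=w$, then the event $\{U=u,\ W\ne w\}$ consists of errors. By (U) it has probability at least $\frac16$, a contradiction. So changing $V$ always changes $f$, and the same holds for $U$. ∎

**Lemma 4.7 (A unit of entropy).** *There is an absolute constant $C$ such that any three bits satisfy*

$$H(V)\le H(U)+\tau\qquad\text{and}\qquad\min\{H(U),\,1-H(U)\}\le C\tau ,$$

*where $\tau=\tau(U,V,W)$.*

*Proof.* The first claim follows from $H(V)=I(V;W)+H(V|W)\le I(V;W)+H(U)+H(V|U,W)$.

By compactness, it suffices to prove the second claim near each distribution with $\tau=0$. At such a distribution the three entropies are equal. So either all three bits are constant or none is.

*Suppose none is constant.* Each pair is independent and so has full support. Since $W$ is a function of $(U,V)$, it follows that $U+V+W$ is constant. Pass to the signs $u=(-1)^U$, $v=(-1)^V$, $w=(-1)^W$, and let $\mu$ be the largest of $|\mathbb Eu|,|\mathbb Ev|,|\mathbb Ew|$. Each sign is, up to a fixed factor $\pm1$, the product of the other two. Hence $\mu\le\mu^2$, and since $\mu<1$ we get $\mu=0$.

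At nearby distributions we have $\mu\le\frac12$ and $\tau\le1$, and the most likely value of $W$ given $(U,V)$ is unchanged. By (E1), $uvw$ is then constant except with probability $\tau/2$. By (E3), $|\mathbb Euv-\mathbb Eu\,\mathbb Ev|\le2\sqrt\tau$, and likewise for the other pairs. Therefore

$$\mu\le\mu^2+2\sqrt\tau+\tau .$$

This gives $\mu\le6\sqrt\tau$, so $1-H(U)\le36\tau$ by (E1).

*Suppose all are constant,* say equal to 0. At a nearby distribution, let $a$ be the largest of the three probabilities of the value 1. We show that $h(a)\le4\tau$ when $a>0$ is small. As $\tau$ is symmetric, we may assume $a=P(U=1)$. One of the events

$$\{U=1,\ V=W=0\},\qquad\{U=V=1\},\qquad\{U=W=1\}$$

has probability $b\in[a/3,a]$.

In the first case $P(V=W=0)\ge\frac12$, so $H(U|V,W)\ge b\log\frac1{2a}$. In the second case the event has probability at most $a^2$ under the product of the marginals. Data processing gives

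$$I(U;V)\ \ge\ b\log\frac b{a^2}+(1-b)\log(1-b)\ \ge\ b\log\frac b{ea^2}.$$

The third case is the same. In every case $\tau\ge\frac a3\log\frac1{3ea}$. Since $h(a)\le a\log\frac ea$, the claim follows for small $a$. ∎

*Proof of Proposition 4.5.* Each of the first three steps starts from a list $g_1,\dots,g_m$. It constructs new bits, a new list of functions, a penalty $\Pi\ge0$, and a translation $F\mapsto F^*$ of expressions with $|F^*|\le m\|F\|$. The new list consists of the functions used in $\Pi$ and in the translation. We verify two properties.

- **(a)** For each old distribution $p$ there is a new distribution $p'$ such that $\Pi(p')=0$ and $F^*(p')=F(p)$ for all $F$.
- **(b)** For each new distribution $p'$ with $\Pi(p')\le\theta$ there is an old distribution $p$ such that $|F^*(p')-F(p)|\le7m\|F\|\,\Pi(p')$ for all $F$.

A statement with premises is replaced by its translation, with $\Pi=0$ as an extra premise. A statement $F_0\ge0$ without premises is replaced by

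$$F_0^*+(7m/\theta)\,\|F_0\|\,\Pi\ \ge\ 0 ,$$

which holds automatically when $\Pi>\theta$. In both cases (a) and (b) show that validity is unchanged.

**Step 1: from circuits to quadratic polynomials.** Take a bit $X_i$ for each wire of the circuits, including the inputs. Translate each $g_t$ as its output wire. Add a bit $S$ and bits $X_i'$. For each conjunction gate or negation gate $j$, with output wire $c$, put respectively

$$Q_j=X_c+X_aX_b,\quad Q_j'=X_c'+X_a'X_b\qquad\text{or}\qquad Q_j=X_c+X_a+1,\quad Q_j'=X_c'+X_a'+S .$$

The gate is evaluated correctly exactly when $Q_j=0$. Also $Q'_j=SQ_j$ whenever $X'=SX$. Let $\Pi=1-H(S)+\sum_fH(f)$, where $f$ ranges over the *tests*

$$(1+S)X_i',\qquad S(X_i+X_i'),\qquad Q_j',\qquad Q_j+Q_j' .$$

For (a), evaluate the circuits correctly, take $S$ uniform and independent, and put $X'=SX$.

For (b), note that by (E1) each test has either $P(f=1)\le H(f)/2$ or $P(f=1)\ge1-\theta/2$. We exclude the second alternative. A test of the first two kinds vanishes for one value of $S$, so $P(f=1)\le\frac23$ by (U). Hence $X'=SX$ except with probability $\theta/2$. When $X'=SX$, the remaining tests equal $SQ_j$ and $(1+S)Q_j$. They therefore have $P(f=1)\le\frac23+\theta/2$.

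Let $\delta$ be the probability that some test equals 1. By (E1), $\delta\le\theta/2$ and $h(\delta)\le\Pi$. Outside this event all gates are correct. So each output wire differs from $g_t$ of the input wires by a bit of entropy at most $\Pi$, and (E2) gives (b).

**Step 2: from quadratic to affine polynomials.** Substitute for each old bit a sum of four new bits, its *shares*. Call the shares $Y_1,Y_2,\dots$, and add a bit $D_{ij}=D_{ji}$ for each pair $i\ne j$. Translate each $g_t$ by expanding it as a multilinear polynomial in the shares and replacing $Y_iY_j$ by $D_{ij}$. Let $\Pi$ be the sum, over ordered triples of distinct indices, of

$$\begin{aligned}&3-H(Y_i,Y_j,Y_k)+\operatorname{dep}(D_{ij};\,Y_i,Y_j)+\operatorname{dep}(D_{ij}+D_{ik};\,Y_i,\,Y_j+Y_k)\\&\qquad+\operatorname{dep}(Y_i+D_{ij}+D_{ik}+D_{jk};\ Y_i+Y_j,\ Y_i+Y_k).\end{aligned}$$

For (a), choose the shares uniformly subject to their sums, and put $D_{ij}=Y_iY_j$. Any three shares are then independent and uniform. In each $\operatorname{dep}$ term the first argument is the product of the other two. So $\Pi=0$.

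For (b), Lemma 4.6 approximates each $D_{ij}$ by a function

$$d_{ij}=c_{ij}Y_iY_j+a_{ij}Y_j+a_{ji}Y_i+b_{ij}.$$

By the same lemma, the following hold except with probability $2\theta$ each:

- $d_{ij}+d_{ik}$ agrees with a fixed function of $(Y_i,\,Y_j+Y_k)$;
- $Y_i+d_{ij}+d_{ik}+d_{jk}$ agrees with a fixed function of $(Y_i+Y_j,\,Y_i+Y_k)$.

Every value of $(Y_i,Y_j,Y_k)$ has probability at least $\frac1{12}>2\theta$. So both agreements are identities of functions.

The first function is thus unchanged when $Y_j$ and $Y_k$ are both flipped. This says that $(c_{ij}+c_{ik})Y_i+a_{ij}+a_{ik}=0$ identically. Hence all the $c_{ij}$ have a common value $c$, and $a_{ij}=a_i$ depends only on $i$.

The second function is unchanged when all three bits are flipped. That flip changes $d_{ij}$ by $c(Y_i+Y_j+1)+a_i+a_j$, so it changes the whole function by $1+c$. Therefore $c=1$, and

$$d_{ij}=(Y_i+a_i)(Y_j+a_j)+\text{constant}.$$

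Let $p$ be the old distribution obtained by using the bits $Y_i+a_i$ as shares. Each $g_t$ differs from its translation by a constant plus a sum of distinct bits $D_{ij}+d_{ij}$. By Lemma 4.6 and (E2), this difference has entropy at most $6\Pi$. Another application of (E2) gives (b).

**Step 3: from affine polynomials to bits.** Substitute for each old bit a sum of two shares, and let $Y$ be the tuple of all shares. Up to a constant, each $g_t$ is a sum $Y_{t,1}+\dots+Y_{t,k_t}$ of shares. Add bits $S_{t,0},\dots,S_{t,k_t}$. Translate $H(g_T)$ as

$$H\big((S_{t,0},S_{t,k_t})_{t\in T}\big)-|T|,$$

and put

$$\Pi=m-H(S_{1,0},\dots,S_{m,0}\mid Y)+\sum_{t,l}\operatorname{xor}(S_{t,l-1},Y_{t,l},S_{t,l}).$$

For (a), choose the shares uniformly subject to their sums. Take the $S_{t,0}$ uniform and independent of each other and of $Y$, and put $S_{t,l}=S_{t,l-1}+Y_{t,l}$. Note that in this distribution every single bit is uniform.

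For (b), let $p$ be the distribution defined by the shares. By Lemma 4.6 and (E2), the entropies of the bits $S_{t,k_t}+S_{t,0}+g_t$ sum to at most $6\Pi$. So the entropy in the translation is within $6\Pi$ of

$$H\big((S_{t,0})_{t\in T},\,g_T\big)=H(g_T)+H\big((S_{t,0})_{t\in T}\mid g_T\big).$$

Since $g_T$ is a function of $Y$, the last term lies between $|T|-\Pi$ and $|T|$. This gives (b).

**Step 4: removing constants.** The statement now concerns bits $X_1,\dots,X_n$ only. If it is invalid, then so was the statement before Step 3, and property (a) of that step provides a counterexample in which every $X_i$ is uniform.

Add bits $U,X'_1,\dots,X'_n$ and put $\Pi=\sum_i\tau(U,X_i,X_i')$. This penalty has no constant term. Obtain $F^*$ from $F$ by replacing its constant $c_0$ by $c_0H(U)$. If there are premises, translate the statement and add the premise $\Pi=0$. Otherwise output

$$F_0^*+(C+1)\,n\,\|F_0\|\,\Pi\ge0,$$

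where $C$ is an integer as in Lemma 4.7.

A counterexample with uniform $X_i$ extends to the new statement: take $U$ uniform and independent, and put $X_i'=U+X_i$.

Conversely, suppose the old statement is valid, and consider any new distribution. Lemma 4.7 leaves two cases. If $1-H(U)\le C\Pi$, then $|F^*-F|\le C\|F\|\Pi$ for every $F$. If $H(U)\le C\Pi$, then every $H(X_i)\le(C+1)\Pi$, so $|F_0^*|\le(C+1)n\|F_0\|\Pi$. In both cases the new statement holds.

Each of the four steps takes polynomial time. ∎

### 4.3 Characterization

It remains to encode hard problems as circuit statements. Both encodings use the following device. For bits $E$ and $N$,

$$H(E\wedge N\mid E)\le P(E=1), \tag{3}$$

with equality when $N$ is uniform and independent of $E$.

**Lemma 4.8 (Polynomial equations).** *From a system as in Fact 3.1, explicit or succinct, one can construct in polynomial time a circuit statement without premises that is valid if and only if the system has no solution. In the explicit case, the numbers of bits and of listed functions are logarithmic in the size of the system.*

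The statement will compare a penalty for violating the equations with the probability of a very rare event. A solution makes the penalty zero while the event remains possible. If there is no solution, the penalty always dominates.

*Proof.* **Preparing the system.** Substitute $x_i=(2w_i-1)/8$. We now seek a common zero in $[0,1]^n$ of polynomials of the forms

$$w_i-1,\qquad 2w_i+2w_j-2w_k-1,\qquad(2w_i-1)(2w_j-1)-8(2w_k-1).$$

Let $\sigma$ be the number of unknowns plus the number of equations. Apply Fact 3.2 to the sum of the squares of these polynomials. For $M$ a suitable constant multiple of $\sigma$, we obtain:

> **(G)** If there is no solution, then at every point of $[0,1]^n$ one of the polynomials has absolute value at least $2^{-2^M}$.

Add unknowns $t_0,\dots,t_M\in[0,1]$, the polynomial $t_0-1$, and the polynomials $t_l\cdot t_l-4t_{l+1}$ for $l<M$. Their unique common zero $t^*$ satisfies $0<t_M^*\le2^{-2^M}$.

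Polynomial number $j$ has the form $f_j(w_{i_1(j)},w_{i_2(j)},w_{i_3(j)})$, where $f_j(a_1,a_2,a_3)$ is multilinear and $w$ now includes the $t_l$. Take three copies $w^1,w^2,w^3$ of the unknowns, and define the *residuals*

$$r_j=f_j\big(w^1_{i_1(j)},\,w^2_{i_2(j)},\,w^3_{i_3(j)}\big).$$

For each unknown, add the polynomials $a_1-a_2$ and $a_1-a_3$, with all three indices pointing to that unknown. Let $j_0$ be the number of the first of these for $t_M$. Pad with zero polynomials until there are $2^s$ in all. Each $f_j$ takes integer values in $[-16,16]$ on $\{0,1\}^3$. Circuits computing $f_j$ and the $i_k(j)$ from $j$ can be built in polynomial time, also in the succinct case.

Put $\delta=\max_j|r_j|$. We claim that if the original system has no solution, then

$$t^1_M\,t^2_M\le2^{11}\delta^2 . \tag{4}$$

The copies $w^2,w^3$ are within $\delta$ of $w^1$ in each coordinate. The partial derivatives of $f_j$ in $a_2$ and $a_3$ are bounded by 2 and 16. So $w^1$ alone satisfies every equation to within $20\delta$. By (G), $t_M^*\le20\delta$. Also $|t^1_0-t^*_0|\le20\delta$ and

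$$|t^1_{l+1}-t^*_{l+1}|\le5\delta+\tfrac12|t^1_l-t^*_l| .$$

By induction $|t^1_M-t_M^*|\le20\delta$. Thus $t_M^1\le40\delta$ and $t^2_M\le41\delta$, which gives (4).

**The statement.** Its bits encode $J\in\{0,\dots,2^s-1\}$, $R\in\{0,\dots,31\}$, $A=(A_1,A_2,A_3)$ and $N$. List these bits, together with the bits of

$$I_k=i_k(J),\qquad O=\mathbf 1[R<16+f_J(A)],\qquad E=\mathbf 1[J=j_0,\ A_1=A_2=1],\qquad E\wedge N .$$

Define

$$\Delta=s+5+\sum_{k=1}^3H(A_k|I_k)-H(J,R,A),\qquad\Omega=1-H(O|J).$$

The statement is

$$2^{2s+25}(\Delta+\Omega)-H(E\wedge N\mid E)\ \ge\ 0. \tag{5}$$

**Correctness.** Let $q$ be any distribution of $(J,R,A)$. Put $w^k_i=q(A_k=1\mid I_k=i)$, choosing any value in $[0,1]$ if the condition has probability zero. Define $q'$ as follows. The variables $J$ and $R$ are uniform and independent. Given them, the $A_k$ are independent with means $w^k_{I_k}$. Then $\Delta=D(q\|q')$, and multilinearity gives

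$$q'(O=1\mid J=j)=\tfrac12+\tfrac{r_j}{32},\qquad q'(E=1)=2^{-s}\,t_M^1t_M^2 .$$

Suppose the system has a solution. Use it, with $t^*$, for all three copies. Take $q$ to be the corresponding $q'$, and let $N$ be uniform and independent. Then $\Delta=\Omega=0$ and $q(E=1)>0$. So (5) fails.

Suppose there is no solution, and let $q$ be arbitrary. For each $j$, the function $\mathbf 1[J=j](2O-1)$ has expectation $2^{-s-4}r_j$ under $q'$. The quantity $\Omega$ is the relative entropy of the $q$-distribution of $(J,O)$ from that of $J$ paired with an independent uniform bit. By (E3), the expectation under $q$ is therefore at most $2\sqrt\Omega$ in absolute value. The two expectations differ by at most $2\sqrt\Delta$. Hence

$$\delta\le2^{s+6}\sqrt{\Delta+\Omega}.$$

Using (E3) and (4),

$$q(E=1)\ \le\ 2q'(E=1)+2\Delta\ \le\ 2^{12}\delta^2+2\Delta\ \le\ 2^{2s+25}(\Delta+\Omega).$$

Together with (3), this proves (5). Finally, $s=O(\log\sigma)$, which gives the last claim of the lemma. ∎

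For the second encoding, define an *$h$-system* to have unknowns $w_1,\dots,w_m\in[0,1]$, one strict rational affine inequality, and any number of equations. Each equation is rational affine, or has the form $w_iw_j=w_k$ with $i\ne j$, or has the form $h(w_i)=w_j$.

**Lemma 4.9 (Equations with entropy).** *From an $h$-system one can compute a circuit statement that is valid if and only if the system has no solution.*

*Proof.* Use bits $A_1,\dots,A_m,N$ and the premise $H(N|A_1,\dots,A_m)=1$. By (3), the probability of any event in the $A_i$ can now be written as an expression. Read $w_i$ as $P(A_i)$.

Take the affine equations as premises. For $w_iw_j=w_k$, add the premises $I(A_i;A_j)=0$ and $P(A_i\wedge A_j)=P(A_k)$. For $h(w_i)=w_j$, add $H(A_i)=P(A_j)$. The conclusion is the negation of the strict inequality.

A counterexample yields a solution. Conversely, a solution yields a counterexample in which all the bits are independent. ∎

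*Proof of Theorem 1.* **Part 1.** The upper bounds follow from Proposition 4.1 and §3.1, since the negation of a linear information inequality has rank at most one.

Fact 3.1, Lemma 4.8 and Proposition 4.5 show that invalidity of linear information inequalities over bits is $\mathsf{succ}\exists\mathbb R$-hard. Hence so is satisfiability at rank at most one, in both languages.

For narrow formulas, apply Lemma 4.8 to an explicit system. There are logarithmically many bits, so each listed function has a disjunctive normal form of polynomial size. The negation of (5) is then a probabilistic formula of rank one whose $\mathbf H$-terms have logarithmically many arguments. Polynomial padding makes it narrow.

**Part 2.** Invalidity of conditional information inequalities is a special case of satisfiability for $\mathcal L^{\mathrm{ent}}_{\mathrm{prob}}$, and hence for $\mathcal L^{\mathrm{ent}}_{\mathrm{causal}}$. By Fact 2.2, the latter problem translates into a computable finite disjunction of sentences about $\mathbb R_{\exp}$.

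For the converse, assume an oracle for conditional information inequalities over bits. By Lemma 4.9 and Proposition 4.5, it decides solvability of $h$-systems. We will use it to enumerate the polynomials $g$ for which $g(x,e^x)$ has a real zero. By Fact 3.3, the theory of $\mathbb R_{\exp}$ is then enumerable relative to the oracle. Being complete, it is decidable relative to the oracle.

*The logarithm as a limit.* Put

$$\Lambda(t,\eta)=\frac{2\eta\,\big(h(t+\eta)-h(t)\big)}{1-h(\frac12+\eta)} .$$

Near $(0,1)\times\{0\}$, the numerator and denominator are each $\eta^2$ times an analytic function. At $\eta=0$ these two functions equal $\frac2{\ln2}\ln\frac{1-t}t$ and $\frac2{\ln2}$. So $\Lambda$ extends analytically, with $\Lambda(t,0)=\ln\frac{1-t}t$.

For a tuple $f=(f_1,\dots,f_n)$ in $\mathbb Z[x,y]$ and a point $z=(x,y)\in\mathbb R^n\times(0,\infty)^n$, define

$$G(z,\eta)=\Big(f(x,y),\ \big(x_i-\Lambda(\tfrac1{1+y_i},\eta)\big)_{i\le n}\Big)\in\mathbb R^{2n}.$$

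At $\eta=0$ the last $n$ coordinates are $x_i-\ln y_i$. So the nonsingular zeros of $G(\cdot,0)$ are the points $(x,e^x)$ for which $x$ is a nonsingular solution of $f(x,e^x)=0$.

*Certificates.* Consider triples consisting of such an $f$, a closed rational box $B\subset\mathbb R^n\times(0,\infty)^n$, and an integer $K\ge4$ with $\frac1{1+y_i}+\frac1K<1$ on $B$ for every $i$. Call the triple a *certificate* for $g$ if:

- **(i)** $G(\cdot,0)$ has a nonsingular zero in the interior of $B$;
- **(ii)** there are no $z\in B$ and $0<\eta\le1/K$ with $G(z,\eta)=0$ and $g(z)^2>K^2\eta^2$.

We claim that $g(x,e^x)$ has a zero if and only if $g$ has a certificate.

Given a certificate, let $z_0$ be as in (i). The implicit function theorem gives zeros $z(\eta)\in B$ of $G(\cdot,\eta)$ that tend to $z_0$ as $\eta\to0$. By (ii), $|g(z(\eta))|\le K\eta$ for small $\eta>0$. So $g(z_0)=0$.

Conversely, suppose $g(x,e^x)$ has a zero. Fact 3.4 supplies $f$ and a nonsingular zero $z_0$ of $G(\cdot,0)$ with $g(z_0)=0$. By the implicit function theorem there is a rational box $B$ around $z_0$ in which, for all small $\eta$, the map $G(\cdot,\eta)$ has exactly one zero $z(\eta)$. This zero depends smoothly on $\eta$, so $g(z(\eta))=O(\eta)$. Every sufficiently large $K$ gives a certificate.

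*Enumerating certificates.* Condition (i) is semidecidable without the oracle. It holds exactly when there are an invertible rational matrix $L$ and a closed rational cube $B'$ in the interior of $B$, with center $c$ and radius $r$, such that in the maximum norm

$$\max_{z\in B'}\|\mathrm{Id}-L\,D_zG(z,0)\|<\tfrac12\qquad\text{and}\qquad\|L\,G(c,0)\|<\tfrac r2 .$$

These conditions suffice by the contraction principle, applied to $z\mapsto z-LG(z,0)$. They can be met near any nonsingular zero by taking $L$ close to the inverse Jacobian. Both are strict inequalities between computable reals.

Condition (ii) fails exactly when some $z\in B$, $t_i\in[0,1]$ and $\eta\in[0,1/K]$ satisfy

$$\begin{gathered}f(z)=0,\qquad t_i(1+y_i)=1,\qquad x_i\big(1-h(\tfrac12+\eta)\big)=2\eta\big(h(t_i+\eta)-h(t_i)\big),\\ \eta\,\big(g(z)^2-K^2\eta^2\big)>0 .\end{gathered}$$

We convert this into an $h$-system. Rescale the ranges of the original unknowns affinely onto $[0,1]$. Introduce an unknown for each argument and each value of $h$; these already lie in $[0,1]$. Expand the resulting polynomials, and build each monomial by successive products, copying an unknown when it has to be squared. Every such product lies in $[0,1]$, and the remaining constraints are affine. So the oracle decides (ii).

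Certificates can therefore be enumerated relative to the oracle, which completes the proof. ∎

## 5 Conclusion and Outlook

The satisfiability problems for linear languages are now classified as follows. Every entry applies to the causal and the purely probabilistic language alike.

| Formulas | Satisfiability |
|---|---|
| Rank zero (Fagin et al.; Mossé et al.) | $\mathsf{NP}$-complete |
| Rank at most one, narrow | $\exists\mathbb R$-complete |
| Rank at most one | $\mathsf{succ}\exists\mathbb R$-complete |
| Unrestricted rank | Turing equivalent to the theory of $\mathbb R_{\exp}$ |

The low complexity that Mossé, Ibeling and Icard hoped for is thus attained when linear assumptions and data are used to bound one narrow information quantity. On the other hand, the difficulty they expected for their strongest languages is already present in a language with no multiplication and no probability terms.

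We have not classified formulas of a fixed rank greater than one, and Corollary 4.4 does not extend to them. Suppose events $A,B,C$ are mutually independent, which is a single entropy equation, and suppose $\mathbf P(A)=\mathbf P(B)$ and $\mathbf P(A\wedge B)=\frac12$. Then the maximum of $\mathbf H(C)+\mathbf P(B\wedge C)$ is

$$\max_t\big(h(t)+t/\sqrt2\big)=\log\big(1+2^{1/\sqrt2}\big),$$

and $2^{1/\sqrt2}$ is transcendental by the Gelfond–Schneider theorem. Our reduction from Tarski's problem uses unbounded rank. Whether rank two is already equivalent to that problem remains open.
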